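# SeqDICE: The Minimax Width of Horizon-Free Off-Policy Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short a behavior-agnostic off-policy confidence interval can be when one function class contains the stationary correction ratio, another contains the $Q$-function, and nothing is assumed about the horizon or about mixing. Suppose there are $n$ transitions, the ratios are bounded by $C$, and the $Q$-functions have span at most $B$. Put $m=n/(CB)$. For classes of log-cardinality $d_\tau$ and $d_Q$, the minimax width at level $1-\alpha$ is, up to universal constants,
$$\min\Big\{1,\ \sqrt{\frac{\log(1/\alpha)}{m}}+\frac{d_\tau}{m}+\Big(\frac{d_Q}{m}\Big)^{3/4}\Big\}.$$
A new sequential estimator, *SeqDICE*, attains this width. The finite-sample interval of CoinDICE (Dai et al., 2020), whose rate was conjectured to be optimal, can therefore be shortened by a polynomial factor. The lower bound shows that an $O(d_Q/n)$ correction to a root-$n$ interval cannot pay for learned features. We also prove that a correction of this order does pay for fixed linear features.

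## 1 Introduction

Off-policy evaluation estimates the value of a policy from transitions that other policies collected. A decision based on such an estimate needs a confidence interval, and the width of the interval determines how much data the decision takes. When the horizon is long and the behavior policies are unknown, the usual approach models two functions: the $Q$-function, and the ratio between the target policy's occupancy and the data distribution.

CoinDICE (Dai et al., 2020) turns these two models into an interval by empirical likelihood. Its finite-sample theorem, for classes of total dimension $d$, uses a divergence ball of radius $\xi/n$ with $\xi\asymp d\log n$ and adds a correction of order $\xi/n$. The resulting width is of order $\sqrt{d\log n/n}$, even for a single state with a Bernoulli reward. The authors attribute the conservativeness to a union bound and conjecture that their rate is optimal up to a constant. They also propose using the theorem with learned features, and they extend the method to undiscounted problems.

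We find the optimal width for general classes, uniformly over discount factors $\gamma\in(0,1]$. An interval of small width $h$ is achievable exactly when
$$n\ \gtrsim\ CB\Big(\frac{\log(1/\alpha)}{h^2}+\frac{d_\tau}{h}+\frac{d_Q}{h^{4/3}}\Big).$$
The horizon-free guarantees we know of under realizability alone need $(d_\tau+d_Q)/h^2$ samples. The product form of the doubly robust error suggests that $(d_\tau+d_Q)/h$ might be enough. The first is improvable and the second is impossible. For fixed $B$, $C$ and $\alpha$, root-$n$ width is possible if and only if $d_\tau\lesssim n^{1/2}$ and $d_Q\lesssim n^{1/3}$.

The lower bound hides a slowly changing feature in a large dictionary. The dictionary is essential: with $p$ fixed features and a bounded number of candidate ratios, we obtain root-$n$ width up to $p\asymp n^{1/2}$.

## 2 Preliminaries

Consider an MDP with rewards in $[0,1]$. The discount $\gamma\in(0,1]$, the initial distribution $\mu_0$ and the target policy $\pi$ are known. The value $\rho$ is the normalized discounted return if $\gamma<1$ and the long-run average reward if $\gamma=1$. We observe $n$ i.i.d. transitions $(z,r,s')$, where $z=(s,a)$ has an unknown law $d^{\mathcal D}$. Measurability conditions are left implicit.

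We attach a successor pair $z'$ to each transition. With probability $\gamma$ it is $(s',a')$ with $a'\sim\pi(s')$, and otherwise it is a fresh draw from $\mu_0\pi$. Write $\Delta f=f(z')-f(z)$. The Bellman equation for $Q^\pi$ and the flow equation for the ratio $\tau^\pi\ge0$ then read
$$\mathbb E[r+\Delta Q^\pi\mid z]=\rho\quad\text{for all }z,\tag{1}$$
$$\mathbb E[\tau^\pi(z)]=1,\qquad \mathbb E[\tau^\pi(z)\Delta f]=0\quad\text{for all bounded }f.\tag{2}$$
For $\gamma=1$, a bounded solution of (1) makes $\rho$ the average reward from every initial state. We do not require solutions to be unique.

**Assumption 1 (Ratio realizability).** A known class $\mathcal F_\tau$ of functions with values in $[0,C]$, where $C\ge1$, contains a solution $\tau^\pi$ of (2).

**Assumption 2 (Value realizability).** A known class $\mathcal F_Q$ of functions with $\sup Q-\inf Q\le B$, where $B\ge1$, contains a solution $Q^\pi$ of (1).

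In the notation of Dai et al., $C=C_\tau$ and $B=2C_\beta C_\phi$. The class $\mathcal F_Q$ consists of the functions $\beta^\top\phi$, where the embedding $\phi$ is either fixed or learned.

Unless stated otherwise, $|\mathcal F_\tau|\le N_\tau$ and $|\mathcal F_Q|\le N_Q$ for integers $N_\tau,N_Q\ge2$. Throughout, $0<\alpha\le1/8$ and
$$m=\frac n{CB},\qquad d_\tau=\log N_\tau,\qquad d_Q=\log N_Q,\qquad L=\log\frac1\alpha .$$
The symbols $\lesssim$ and $\asymp$ hide only universal constants.

A *design* is the known part of the problem, $(S,A,\pi,\gamma,\mu_0,\mathcal F_\tau,\mathcal F_Q)$. An *instance* adds transitions, rewards and a data distribution that satisfy both assumptions. A width $h$ is *achievable* for a design if some possibly randomized interval $I$ satisfies
$$\mathbb P(\rho\in I\text{ and }|I|\le h)\ge1-\alpha$$
on every instance. The *minimax width* $W^\star$ is the infimum of the widths achievable for every design with parameters $(B,C,N_\tau,N_Q)$.

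## 3 SeqDICE

We now describe the estimator, *Sequential DIstribution Correction Estimation*. Normalize the classes to take values in $[0,1]$:
$$\mathcal W=\{\tau/C:\tau\in\mathcal F_\tau\},\qquad \mathcal Q=\{(Q-\inf Q)/B:Q\in\mathcal F_Q\}.$$
Let $w^*$ and $q^*$ correspond to $\tau^\pi$ and $Q^\pi$. For $\theta\in[0,1]$ define the residuals
$$\delta(q,\theta)=(r-\theta)/B+\Delta q,\qquad \zeta=\delta(q^*,\rho).$$
A subscript $t$ on $\Delta$, $\delta$ or $\zeta$ means evaluation at sample $t$.

Suppose sample $t$ receives a weight $v_t$ that depends only on $z_t$ and the past, and a value function $\bar q_t$ that depends only on the past. With $V=\sum_tv_t$,
$$\frac1V\sum_tv_t(r_t+B\Delta_t\bar q_t)-\rho=\frac BV\Big[\sum_tv_t\zeta_t+\sum_tv_t\Delta_t(\bar q_t-q^*)\Big].\tag{3}$$
The first sum is a single martingale and needs no union bound. SeqDICE chooses $v_t$ and $\bar q_t$ to make the second sum small, without requiring either to converge. It uses four disjoint folds of $k=\lfloor n/4\rfloor$ samples.

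### 3.1 Screening the Ratio Class

Let $\widehat{\mathbb E}$ be the average over the first fold, and put
$$Y_{w,q}=w(z)\big\{\Delta(q^2)-\tfrac12(\Delta q)^2\big\}.$$
Keep the candidates
$$\widehat{\mathcal W}=\Big\{w\in\mathcal W:\ \frac1{2C}\le\widehat{\mathbb E}w\le\frac2C,\quad \max_{q\in\mathcal Q}\widehat{\mathbb E}Y_{w,q}\le\frac1{CB}\Big\}.$$
This step removes ratios with the wrong mass and ratios under which $\zeta$ has large variance. If none is left, return $0$.

### 3.2 Sequential Balancing

Set $\eta=\min\{1/16,(d_Q/m)^{1/4}\}$.

**Algorithm 1 (One pass).** The inputs are a pilot value $\theta\in[0,1]$ and a fresh fold. Let $P_1$ be uniform on $\widehat{\mathcal W}$ and $G_1$ be uniform on $\mathcal Q\times\{\pm1\}$. For $t=1,\dots,k$:

1. Form the functions $\bar w_t=\sum_wP_t(w)w$, $\ \bar q_t=\sum_{q,b}G_t(q,b)q$, $\ g_{t,q}=\bar q_t-q$, and
$$U_t=\frac12+\frac14\sum_{q,b}G_t(q,b)\big(b\,g_{t,q}+8\eta\,g_{t,q}^2\big).$$
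2. Give sample $t$ the weight $v_t=\bar w_t(z_t)U_t(z_t)$.
3. Update $P_{t+1}(w)\propto P_t(w)\big(1-\frac14w(z_t)U_t(z_t)\Delta_tU_t\big)$.
4. Update $G_{t+1}(q,b)\propto G_t(q,b)\big(1+R_t(q,b)\big)$, where
$$R_t(q,b)=v_t\Big[\eta b\,\Delta_tg_{t,q}+8\eta^2(\Delta_tg_{t,q})^2-16\eta^2g_{t,q}(z_t)\,\delta_t(q,\theta)\Big].$$

Return $V^{-1}\sum_tv_t(r_t+B\Delta_t\bar q_t)$ clipped to $[0,1]$, or return $\theta$ if $V=0$.

The first term of $R_t$ bets that the second sum in (3) has sign $b$. The second term pays for the variance of that bet. The third is a temporal-difference term, chosen so that the $G_t$-average of $R_t$ is exactly $4\eta v_t\Delta_tU_t$. Steps 2 and 3 keep the sum of these averages bounded above. The remaining costs are $d_Q/\eta$ for searching the class and $\eta^3m$ for the noise in the third term. Balancing them gives the exponent $3/4$.

### 3.3 The Confidence Interval

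SeqDICE starts from $\theta=0$ and makes three passes, using each output as the next pilot. Call the last output $\hat\rho$. The guarantee allows for approximation error.

**Theorem 1 (Upper bound).** *Suppose (1) and (2) have solutions. Let $\mathcal W$ and $\mathcal Q$ be $[0,1]$-valued classes of sizes at most $N_\tau$ and $N_Q$, containing functions $w^*$ and $q^*$ with*
$$\mathbb E|w^*(z)-\tau^\pi(z)/C|\le\varepsilon,\qquad \mathbb E|\Delta q^*-\Delta Q^\pi/B|\le\varepsilon .$$
*Then, for every $\gamma\in(0,1]$, with probability at least $1-\alpha$,*
$$|\hat\rho-\rho|\lesssim\sqrt{\frac Lm}+\frac{d_\tau}m+\Big(\frac{d_Q}m\Big)^{3/4}+CB\varepsilon .$$

The proof is in Appendix A. Under Assumptions 1 and 2 we have $\varepsilon=0$, and the bound is the radius of a valid interval around $\hat\rho$.

**Remark (Computation):** The estimator enumerates both classes, and we have not optimized its constants. Its purpose is to locate the statistical limit.

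## 4 Finite-sample Lower Bounds

Our main result is that the three statistical terms in Theorem 1 are all necessary.

**Theorem 2 (Minimax width).** *For all $n\ge1$, $B,C\ge4$, $N_\tau,N_Q\ge2$ and $\alpha\le1/8$,*
$$W^\star\asymp\min\Big\{1,\ \sqrt{\frac Lm}+\frac{d_\tau}m+\Big(\frac{d_Q}m\Big)^{3/4}\Big\}.$$
*The lower bound holds for finite MDPs with $\gamma=1$ and a unique stationary distribution. The last term is necessary even with only two candidate ratios.*

The proof is in Appendix B. The following example gives the idea behind the last term.

**Example (A slow hidden feature):** Treat $B$ and $C$ as constants. Each state has a label $\pm1$, given by one of $e^{d}$ candidate features. The label shifts the mean reward by $\pm\lambda$ and is redrawn at rate $\lambda$, so it contributes only $O(1)$ to the $Q$-function. If a redrawn label has mean $\psi$, the value moves by about $\lambda\psi$.

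One sample carries information $\lambda^2$ through the reward and $\lambda\psi^2$ through the rare redraws. The feature stays hidden while both are below $d/n$. Taking $\lambda\asymp\sqrt{d/n}$ and $\psi=\sqrt\lambda$ moves the value by order $(d/n)^{3/4}$.

The example needs only a horizon of order $1/\lambda$, so it also applies to discounted problems.

**Theorem 3 (Discounted problems).** *Let $B,C\ge4$, $N_\tau=N_Q=N\ge2$ and $d=\log N$. There is a universal $c>0$ with the following property. If*
$$0\le 1-\gamma\le\frac cB\min\{1,\sqrt{d/m}\},$$
*then some design with discount $\gamma$ has $N$ instances such that any interval with coverage $1-\alpha$ on all of them has, on one of them, width $\gtrsim\min\{1,(d/m)^{3/4}\}$ with probability at least $1/2$. Apart from one transient state, these instances are irreducible and satisfy $C/18\le\tau^\pi\le C$.*

Dai et al. state their theorem for classes of finite dimension. Our rate holds in that form up to logarithms; see Appendix A.3.

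**Corollary 4 (Classes of finite pseudo-dimension).** *Let Assumptions 1 and 2 hold for possibly infinite classes of pseudo-dimensions $D_\tau,D_Q\ge1$, with $\mathcal F_Q$ taking values in $[0,B]$. For $n\ge2$, a width of order*
$$\sqrt{\frac Lm}+\frac{D_\tau\log n}m+\Big(\frac{D_Q\log n}m\Big)^{3/4}$$
*is achievable. For $B,C\ge4$, the same expression without the factors $\log n$, capped at $1$, is a minimax lower bound up to a constant.*

**Remark (The CoinDICE conjecture):** The conjecture is informal, and we see two readings. One is that the total width $\sqrt{d\log n/n}$ is optimal. Corollary 4 refutes this. The other is that the enlarged divergence ball is an artifact of the union bound, so that a correction of order $d\log n/n$ is the whole cost of the classes. Theorems 2 and 3 refute this for learned features. At $d=\sqrt n$, the two readings predict widths $n^{-1/4}$ and $n^{-1/2}$ up to logarithms, whereas the answer is $n^{-3/8}$.

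## 5 Fixed vs. Learned Embeddings

The hard value classes above are not convex, because they select a feature from a dictionary. Suppose instead that $Q^\pi=\beta^\top\phi$ for a known bounded map $\phi$ into $\mathbb R^p$. We can then select transitions whose feature increments almost cancel, as they would along a single trajectory.

Let $K$ be the closed convex hull of all differences $\phi(z)-\phi(\tilde z)$. Subtracting one value of $\phi$ from $\phi$ changes $Q^\pi$ only by a constant. After doing so and restricting to the span of $K$, we may assume that $K$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^p$ and that $\|\phi(z)\|\le1$. Let $\varphi(x)\propto e^{-\|x\|}$ be a probability density.

First screen $\mathcal W$ as in Section 3.1, using a finite net of the linear class specified in Appendix C. For each $w\in\widehat{\mathcal W}$, draw $Z_1\sim\varphi$ and go through the second fold, setting
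$$A_t\sim\mathrm{Bernoulli}\Big(\frac{w(z_t)}e\cdot\frac{\varphi(Z_t-\phi(z_t))}{\varphi(Z_t)}\Big),\qquad Z_{t+1}=Z_t+A_t\Delta_t\phi.\tag{4}$$
Choose the run with the smallest $\|Z_{k+1}-Z_1\|$. Let $\tilde\rho$ be its average reward over the samples with $A_t=1$, or $0$ if there are none.

**Theorem 5 (Fixed embeddings).** *Suppose Assumption 1 holds and (1) has a solution $Q^\pi=\beta^\top\phi$ of span at most $B$. For every $\gamma\in(0,1]$, with probability at least $1-\alpha$,*
$$|\tilde\rho-\rho|\lesssim\sqrt{\frac{d_\tau+L}m}+\frac{p\log(2CB)}m .$$

The proof, in Appendix C, shows that under the true ratio the walk (4) preserves the density $\varphi$ exactly. It uses no mixing, eigenvalue or invertibility condition.

Fix $B$, $C$ and $\alpha$, and allow two candidate ratios. Every fixed embedding with $p\lesssim n^{1/2}$ then admits root-$n$ intervals. Some learned embeddings lose them as soon as $d_Q\gg n^{1/3}$.

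## 6 Related Work

The closest guarantees are those of Dai et al. (2020), Uehara et al. (2020, 2021) and Jiang and Huang (2020) under realizability of both functions. They use uniform convergence over the two classes, which puts $\sqrt{(d_\tau+d_Q)/n}$ in the leading term. Feng et al. (2021) give non-asymptotic intervals for kernel value classes.

Earlier results remove class complexity from the leading term under further conditions. Uehara et al. (2021) assume completeness. Kallus and Uehara (2022) and Shi et al. (2021) assume convergence rates for the fitted functions, and Liao et al. (2022) treat average rewards under ergodicity conditions. Van der Laan and Kallus (2026) dispense with completeness by using a contraction of the adjoint Bellman operator. Our assumptions provide no contraction that is uniform in $\gamma$, and need not identify either function. In static semiparametric problems, class complexity enters through products of stochastic errors, which are of order $d/n$; see Gu et al. (2026) for recent sharp results. We are not aware of earlier work that obtains the exponent $3/4$ for this problem, from above or below.

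Several of our tools are borrowed:

- The multiplicative updates are those of the Prod algorithm (Cesa-Bianchi et al., 2007). Choosing weights against a mixture of tests follows Blackwell (1956).
- Predictable nuisance estimates appear in van der Laan and Lendle (2014). The link between temporal differences and squared increments appears in Ollivier (2018).
- Hiding a labeling of the states is the idea behind the lower bound of Foster et al. (2022), whose learner has no small ratio class. We use it with the $\chi^2$ mixture method (Ingster and Suslina, 2003).
- Section 5 combines the artificial trajectories of Fonteneau et al. (2013), the $K$-norm density of Hardt and Talwar (2010), and the control of discrepancy by thinning (Dwivedi et al., 2019) and by an invariant law (Liu et al., 2022).

## 7 Conclusion

We have determined, up to constants, the minimax width of horizon-free off-policy confidence intervals for finite realizable classes. The ratio class costs $d_\tau/m$ and the value class costs $(d_Q/m)^{3/4}$. Fixed linear features can be strictly cheaper. We do not claim that Theorem 5 is optimal in $p$ or $d_\tau$, and our lower bounds do not cover horizons shorter than those in Theorem 3. Attaining the rate without enumerating the classes remains open.

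## References

- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- B. Dai, O. Nachum, Y. Chow, L. Li, C. Szepesvári, D. Schuurmans. CoinDICE: Off-policy confidence interval estimation. arXiv:2010.11652, 2020.
- R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, 2019.
- Y. Feng, Z. Tang, N. Zhang, Q. Liu. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. arXiv:2103.05741, 2021.
- R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Ann. Oper. Res.*, 2013.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
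- Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
- M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.*, 1992.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. arXiv:2002.02081, 2020.
- N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.*, 2022.
- P. Liao, Z. Qi, R. Wan, P. Klasnja, S. Murphy. Batch policy learning in average reward Markov decision processes. *Ann. Statist.*, 2022.
- Y. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
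- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- C. Shi, R. Wan, V. Chernozhukov, R. Song. Deeply-debiased off-policy interval estimation. arXiv:2105.04646, 2021.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun, T. Xie. Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981, 2021.
- L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- M. van der Laan, S. Lendle. Online targeted learning. U.C. Berkeley Biostatistics working paper, 2014.

# Appendix

## A Proofs for the Upper Bound

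Let $\mathbb E_t$ denote expectation given everything before sample $t$. We use a standard form of Freedman's inequality.

**Lemma 6.** *Let $X_1,\dots,X_k$ be adapted, with $|X_t|\le1/\lambda$ for a fixed $\lambda>0$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\lambda\sum_t\mathbb E_tX_t^2+\frac x\lambda .$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_te^{\pm\lambda X_t}\le\exp(\pm\lambda\mathbb E_tX_t+\lambda^2\mathbb E_tX_t^2)$. Apply Markov's inequality to the two resulting supermartingales. ∎

Put $\ell=\log(31/\alpha)\asymp L$ and $\nu=1/(CB)$, so that $m=n\nu$. We may assume
$$d_\tau+d_Q+\ell+n\varepsilon\le c_0m,\qquad c_0=16^{-4}.\tag{5}$$
Otherwise the bound in Theorem 1 is at least a universal constant, and the theorem follows from $|\hat\rho-\rho|\le1$. Under (5) we have $k\ge n/8$, $\varepsilon\le\nu/8$ and $\eta=(d_Q/m)^{1/4}$.

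By (1), (2) and the definition of $\varepsilon$,
$$|\mathbb E[f(z)\zeta]|\le\varepsilon\ \text{ if }|f|\le1,\qquad |\mathbb E[w^*\Delta f]|\le\varepsilon\ \text{ if }0\le f\le1,\qquad |\mathbb Ew^*-1/C|\le\varepsilon.\tag{6}$$
Functions written without an argument are evaluated at $z$. We repeatedly use the identity
$$\Delta(f^2)=2f(z)\Delta f+(\Delta f)^2.\tag{7}$$

### A.1 Screening

**Lemma 7.** *Under (5), with probability at least $1-4e^{-\ell}$, we have $w^*\in\widehat{\mathcal W}$, and every $w\in\widehat{\mathcal W}$ satisfies*
$$\mathbb Ew\ge\frac1{4C},\qquad \mathbb E[w\,\delta(q^*,\theta)^2]\le68\nu\quad\text{for all }\theta\in[0,1].$$

*Proof.* Let $D_{w,q}=\mathbb E[w(\Delta q)^2]$. Since $Y_{w,q}=w(z)\Delta q\,(\frac32q(z)+\frac12q(z'))$, we have $|Y_{w,q}|\le2$ and $\mathbb EY_{w,q}^2\le4D_{w,q}$.

Apply Lemma 6 with $x=d_\tau+d_Q+\ell$, taking $\lambda=1/4$ for each $w$ and $\lambda=1/16$ for each $Y_{w,q}$. By (5), $16x/k\le\nu/2$. So with probability at least $1-4e^{-\ell}$, for all $w$ and $q$,
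$$|\widehat{\mathbb E}w-\mathbb Ew|\le\frac{\mathbb Ew}4+\frac1{8C},\qquad |\widehat{\mathbb E}Y_{w,q}-\mathbb EY_{w,q}|\le\frac{D_{w,q}}4+\frac\nu2 .$$

By (6), $C\,\mathbb Ew^*\in[7/8,9/8]$ and $\mathbb EY_{w^*,q}\le\varepsilon-D_{w^*,q}/2$. Hence $w^*$ passes both tests.

Now let $w\in\widehat{\mathcal W}$. The first test gives $1/(4C)\le\mathbb Ew\le3/C$. Using (7), then $\Delta q^*=\zeta-(r-\rho)/B$ and (6),
$$\mathbb EY_{w,q^*}=\tfrac12D_{w,q^*}+2\mathbb E[wq^*\Delta q^*]\ge\tfrac12D_{w,q^*}-2\varepsilon-6\nu .$$
The second test gives $\mathbb EY_{w,q^*}\le\frac32\nu+\frac14D_{w,q^*}$. Therefore $D_{w,q^*}\le31\nu$, and
$$\mathbb E[w\,\delta(q^*,\theta)^2]\le2\mathbb Ew/B^2+2D_{w,q^*}\le68\nu.\qquad∎$$

### A.2 Analysis of One Pass

Condition on the earlier folds and assume the conclusion of Lemma 7. The pilot $\theta$ is then fixed.

We have $|g_{t,q}|\le1$, $|\Delta_tg_{t,q}|\le2$, $|\delta_t(q,\theta)|\le2$ and $\eta\le1/16$. It follows that $1/4\le U_t\le1$, that $0\le v_t\le\bar w_t(z_t)\le1$, and that $|R_t|\le4\eta+32\eta^2<1/2$. In particular, both updates are well defined.

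**Lemma 8 (Balance).** *With probability at least $1-e^{-\ell}$,*
$$\sum_tv_t\Delta_tU_t\le4(d_\tau+\ell)+k\varepsilon/2 .$$

*Proof.* Put $X_t=\frac14w^*(z_t)U_t(z_t)\Delta_tU_t$ and $D_t=\mathbb E_t[w^*(z_t)(\Delta_tU_t)^2]$. The function $U_t$ is determined by the past, so (6) and (7) give $\mathbb E_tX_t\le(\varepsilon-D_t)/8$. Also $\mathbb E_tX_t^2\le D_t/16$.

Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, we obtain $\mathbb E_t(1-X_t)^{-1}\le1+\varepsilon/8$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\prod_t(1-X_t)\ge e^{-\ell-k\varepsilon/8}.$$

The normalizing constant in Step 3 is $1-\frac14v_t\Delta_tU_t$. Because $P_{k+1}(w^*)\le1$,
$$\frac1{N_\tau}\prod_t(1-X_t)\le\prod_t\Big(1-\frac14v_t\Delta_tU_t\Big)\le\exp\Big(-\frac14\sum_tv_t\Delta_tU_t\Big).$$
Combine the two displays. ∎

Write $g_t=\bar q_t-q^*$ and $\delta_t^*=\delta_t(q^*,\theta)=\zeta_t+(\rho-\theta)/B$.

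**Lemma 9 (Bias).** *On every sample path,*
$$\Big|\sum_tv_t\Delta_tg_t\Big|\le\frac{2d_Q}\eta+4\sum_tv_t\Delta_tU_t+16\eta\sum_tv_tg_t(z_t)\delta_t^*+512\eta^3\sum_tv_t(\delta_t^*)^2 .$$

*Proof.* Substitute $\delta_t(q,\theta)=\delta_t(\bar q_t,\theta)-\Delta_tg_{t,q}$ into $R_t$ and use (7):
$$R_t(q,b)=\eta v_t\,\Delta_t\big(b\,g_{t,q}+8\eta g_{t,q}^2\big)-16\eta^2v_t\,g_{t,q}(z_t)\,\delta_t(\bar q_t,\theta).$$
The $G_t$-average of $g_{t,q}$ is zero, so the $G_t$-average of $R_t$ is $4\eta v_t\Delta_tU_t$. The normalizing constant in Step 4 is therefore $1+4\eta v_t\Delta_tU_t$. Because $G_{k+1}(q^*,b)\le1$, for each sign $b$,
$$\sum_t\log\big(1+R_t(q^*,b)\big)\le\log(2N_Q)+4\eta\sum_tv_t\Delta_tU_t.\tag{8}$$

Next, $|\eta b\Delta_tg_t+8\eta^2(\Delta_tg_t)^2|\le2\eta|\Delta_tg_t|$. With $v_t^2\le v_t$, this gives
$$R_t(q^*,b)^2\le8\eta^2v_t(\Delta_tg_t)^2+512\eta^4v_t(\delta_t^*)^2 .$$
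Apply $\log(1+x)\ge x-x^2$, which holds for $x\ge-1/2$. The terms in $(\Delta_tg_t)^2$ cancel, leaving
$$\log\big(1+R_t(q^*,b)\big)\ge\eta b\,v_t\Delta_tg_t-16\eta^2v_tg_t(z_t)\delta_t^*-512\eta^4v_t(\delta_t^*)^2 .$$
Insert this in (8), use $\log(2N_Q)\le2d_Q$, divide by $\eta$, and maximize over $b$. ∎

**Proof of Theorem 1.** The function $\bar w_t$ is a convex combination of members of $\widehat{\mathcal W}$. Lemma 7 therefore gives
$$\mathbb E_tv_t\ge\frac1{16C},\qquad \mathbb E_t[v_t\zeta_t^2]\le68\nu,\qquad \mathbb E_t[v_t(\delta_t^*)^2]\le68\nu .$$
Apply Lemma 6 with $x=\ell$ to four sequences.

- For $v_t$, with $\lambda=1/2$, we get $V\ge k/(32C)-2\ell\ge Bm/300$.
- For $v_t(\delta_t^*)^2\in[0,4]$, with $\lambda=1/4$, we get $\sum_tv_t(\delta_t^*)^2\le136k\nu+4\ell\lesssim m$.
- For $v_t\zeta_t$ and $v_tg_t(z_t)\zeta_t$, take $\lambda=\sqrt{\ell/m}\le1/2$. Their conditional means are at most $\varepsilon$ in absolute value by (6), so both sums are $O(\sqrt{m\ell}+n\varepsilon)$ in absolute value.

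These bounds and Lemma 8 hold together with probability at least $1-9e^{-\ell}$. Since $d_Q/\eta=\eta^3m$, Lemma 9 then yields
$$\Big|\sum_tv_t\Delta_tg_t\Big|\le O\big(\eta^3m+d_\tau+\sqrt{m\ell}+n\varepsilon\big)+16\eta\,\frac{V|\theta-\rho|}B .$$
Let $\mathcal E$ be the right-hand side of Theorem 1. Clipping cannot increase the error, so by (3) the output $\theta^+$ of the pass satisfies
$$|\theta^+-\rho|\le O(\mathcal E)+16\eta\,|\theta-\rho| .$$
As $16\eta\le1$, three passes give $|\hat\rho-\rho|\le O(\mathcal E)+(16\eta)^3=O(\mathcal E)$. The total failure probability is at most $(4+3\cdot9)e^{-\ell}=\alpha$. ∎

### A.3 Proof of Corollary 4

We use two facts from Haussler (1992), with a universal constant $c$.

1. A $[0,1]$-valued class of pseudo-dimension $D\ge1$ contains an $L_1$ $x$-net of size at most $(c/x)^{2D}$, for every probability measure and every $0<x\le1$.
2. Suppose a $[0,1]$-valued class $\mathcal H$ has $L_1$ covering numbers at most $\mathcal N(x)$ under every probability measure. Then, for $j$ i.i.d. samples,
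$$\mathbb P\big(\exists h\in\mathcal H:\ \mathbb Eh>3\widehat{\mathbb E}h+x\big)\le4\,\mathcal N(x/c)\,e^{-jx/c}.$$

On half of the data, take empirical $L_1$ nets of $\mathcal F_\tau/C$ and $\mathcal F_Q/B$ at scale $1/n$. For the first class use the points $z_t$. For the second, choose $z_t$ or $z_t'$ by a fair coin. The nets have log-cardinalities $O(D_\tau\log n)$ and $O(D_Q\log n)$.

Apply the second fact to the functions $|f-\tilde f|$, where $f$ and $\tilde f$ range over one of the classes. Their covering numbers are at most $(2c/x)^{4D}$. With probability at least $1-\alpha/2$, the nets then satisfy the hypothesis of Theorem 1 with
$$\varepsilon\lesssim\frac{(D_\tau+D_Q)\log n+L}n .$$
Run SeqDICE on the other half at level $\alpha/2$. The term $CB\varepsilon$ is dominated by the claimed bound whenever that bound is below $1$.

For the lower bound, a class of size $2^D$ has pseudo-dimension at most $D$, and each $Q$-function can be shifted into $[0,B]$. Apply Theorem 2. ∎

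## B Proofs for the Lower Bounds

Theorem 1 and the interval $[0,1]$ give the upper bound in Theorem 2. For the lower bound it suffices to treat each of the three terms separately, capped at $1$.

### B.1 Common Ingredients

For an integer $J\ge1$, put $\Lambda=\log(1+J/16)$. By concavity, $\Lambda\ge\frac1{16}\log(1+J)$.

**Lemma 10.** *Let $\mathsf P_1,\dots,\mathsf P_J$ have densities $1+H_j$ with respect to $\mathsf P_0$. Suppose $\mathbb E_0[H_iH_j]=0$ for $i\ne j$ and $\mathbb E_0H_j^2\le\Lambda/n$. Then*
$$\mathrm{TV}\Big(\frac1J\sum_j\mathsf P_j^{\otimes n},\ \mathsf P_0^{\otimes n}\Big)\le\frac18 .$$

*Proof.* The $\chi^2$-divergence equals $J^{-2}\sum_{i,j}(1+\mathbb E_0[H_iH_j])^n-1$, which is at most $(e^\Lambda-1)/J=1/16$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

Suppose two families of instances of one design have values $\rho_0\ne\rho_1$. If a width below $|\rho_1-\rho_0|$ is achievable, the test "$\rho_1\in I$" errs with probability at most $\alpha$ on every member of both families. Their mixtures are then at distance at least $1-2\alpha\ge3/4$. So if both families satisfy Lemma 10 with the same $\mathsf P_0$, we conclude that $W^\star\ge|\rho_1-\rho_0|$.

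All constructions follow these conventions.

- There is one action, and $\kappa=2/B\le1/2$. Except in B.5, $\gamma=1$.
- $\mathcal X$ is a finite set carrying functions $\sigma_1,\dots,\sigma_J:\mathcal X\to\{\pm1\}$ that have mean zero and are orthogonal under the uniform law. Distinct nonconstant parities on a cube are an example.
- Every ordinary state contains a bit $y\in\{\pm1\}$. Its reward is Bernoulli with mean $(2+y)/4$.
- One extra state $\star$ takes all data mass not otherwise assigned. It is never entered, has reward $0$, and jumps to a fixed distribution on the ordinary states. Samples from it carry no information.
- We set $\tau(\star)=0$ and define $Q(\star)$ by (1). Every $Q$ below has span at most $1/\kappa$ on the ordinary states, so its full span is at most $B/2+1\le B$.
- A transition makes one of the listed moves or leaves the state unchanged. We reveal which move was made, which can only help the estimator.

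### B.2 The Value-Class Term

Let $J=\lfloor N_Q/2\rfloor$, so that $\Lambda\ge d_Q/32$. Set
$$\lambda=\min\Big\{\frac12,\sqrt{\frac\Lambda{18m}}\Big\},\qquad u_1=\frac{\lambda^{3/2}}{1+\lambda}\le\frac14 .$$
A *block with baseline* $u\in\{0,u_1\}$ has states $(x,y)\in\mathcal X\times\{\pm1\}$. Let $\mu_u$ be the law under which $x$ is uniform and $y$ is independent of $x$ with mean $u$. Within the block, the data distribution is proportional to $\mu_u$. The block has one of two kinds of dynamics, where $\psi=\pm\sqrt\lambda$.

| Probability | Plain | Hidden, with index $j$ and tilt $\psi$ |
|---|---|---|
| $\kappa$ | redraw $y$ with mean $u$ | redraw $y$ with mean $u+\lambda\sigma_j(x)$ |
| $\kappa\lambda$ | draw $(x',y')$ from $\mu_u$ | draw $(x',y')$ from $(1+\psi\sigma_j(x'))\mu_u$ |

**Values.** In a plain block, $\mu_u$ is stationary, and $Q=y/(4\kappa(1+\lambda))$ solves (1) with $\rho=\frac12+\frac u4$. In a hidden block,
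$$\mathbb E[\Delta y\mid z]=\kappa(1+\lambda)(u-y)+\kappa\lambda\sigma_j(x),\qquad \mathbb E[\Delta\sigma_j\mid z]=\kappa\lambda(\psi-\sigma_j(x)).$$
Adding these identities shows that (1) holds with
$$Q=\frac{y+\sigma_j(x)}{4\kappa(1+\lambda)},\qquad \rho=\frac12+\frac14\Big(u+\frac{\lambda\psi}{1+\lambda}\Big).\tag{9}$$
In both cases $|Q|\le1/(2\kappa)$.

**Likelihoods.** Suppose a block of data mass $\omega\le3/C$ is changed from plain to hidden. The likelihood ratio is $1+H_j$. On the first move in this block, $H_j=\lambda\sigma_j(x)y'/(1+uy')$. On the second, $H_j=\psi\sigma_j(x')$. Otherwise $H_j=0$.

The $H_j$ are orthogonal because the $\sigma_j$ are, and
$$\mathbb E_0H_j^2=\omega\kappa\Big(\frac{\lambda^2}{1-u^2}+\lambda\psi^2\Big)\le3\omega\kappa\lambda^2\le\frac{18m\lambda^2}n\le\frac\Lambda n.\tag{10}$$

**The two families.** Use two blocks with baselines $0$ and $u_1$, each of data mass $1/C$.

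- In family 0, the first block is plain. The second is hidden, with $\psi=-\sqrt\lambda$ and any index $j$.
- In family 1, the second block is plain. The first is hidden, with $\psi=+\sqrt\lambda$ and any index $j$.

By (9), equation (1) holds on both blocks with a common constant. It is $\rho_0=\frac12$ in family 0 and $\rho_1=\frac12+\frac{u_1}4$ in family 1. Equation (2) is solved by $C$ times the indicator of the plain block. Hence two ratios and $2J\le N_Q$ value functions realize all the instances.

By (10), both families satisfy Lemma 10 when $\mathsf P_0$ is the law with both blocks plain. Therefore
$$W^\star\ge u_1/4\gtrsim\min\{1,(d_Q/m)^{3/4}\}.$$

### B.3 The Ratio-Class Term

Let $J=\lfloor N_\tau/2\rfloor$ and $\lambda=\min\{1/2,\Lambda/(18m)\}$. The ordinary states are $(x,y)$ with $x\in\mathcal X\cup\{\dagger\}$, and we set $\sigma_j(\dagger)=1$. The data distribution puts mass $3/C$ uniformly on $\mathcal X\times\{\pm1\}$ and none on $x=\dagger$.

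The two families correspond to $u=0$ and $u=\lambda$. Instance $j$ has two moves:

- With probability $\kappa$, redraw $y$ with mean $u\sigma_j(x)$.
- With probability $\kappa\lambda(1-\sigma_j(x))/2$, replace $x$ by $\dagger$.

Put
$$Q=\frac1{4\kappa}\Big(y+\frac{2u}\lambda\mathbf 1\{x=\dagger\}\Big),\qquad \tau=\frac{2C}3(1+uy)\,\mathbf 1\{x\in\mathcal X,\ \sigma_j(x)=1\}\le C .$$
For either sign of $\sigma_j(x)$ we have $\mathbb E[\Delta Q\mid z]=(u-y)/4$, so (1) holds with $\rho=\frac12+\frac u4$. The law $\tau d^{\mathcal D}$ is a stationary probability distribution, so (2) holds. We have used two value functions and $2J\le N_\tau$ ratios.

Let $\mathsf P_0$ be the law in which the first move redraws $y$ uniformly and the second has probability $\kappa\lambda/2$. Then $H_j=\sigma_j(x)H$, where $H$ is independent of $x$ under $\mathsf P_0$. It equals $uy'$ on the first move and $-1$ on the second. When there is no move, it equals $(\kappa\lambda/2)/(1-\kappa-\kappa\lambda/2)$, and this denominator is at least $3/8$.

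Thus the $H_j$ are orthogonal and
$$\mathbb E_0H_j^2\le\frac3C\Big(\kappa\lambda^2+\frac{\kappa\lambda}2+\frac23\kappa^2\lambda^2\Big)\le\frac{6\kappa\lambda}C=\frac{12m\lambda}{n}\le\frac\Lambda n .$$
Lemma 10 gives $W^\star\ge\lambda/4\gtrsim\min\{1,d_\tau/m\}$.

### B.4 The Confidence Term and Completion of Theorem 2

The ordinary states are $y=\pm1$, with data mass $3/C$ split evenly. With probability $\kappa$, the bit is redrawn with mean $u$. Then $Q=y/(4\kappa)$, $\tau=\frac C3(1+uy)$ and $\rho=\frac12+\frac u4$.

Compare $u=0$ with $u=\min\{1/2,\sqrt{L/(19m)}\}$. Bounding the one-sample KL divergence by $\chi^2$ shows that the $n$-sample divergence satisfies
$$\mathrm{KL}\le 3n\kappa u^2/C=6mu^2<L/3\le\log\frac1{4\alpha}.$$
By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}>2\alpha$. Hence $W^\star\ge u/4\gtrsim\min\{1,\sqrt{L/m}\}$.

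It remains to make the stationary distribution unique. Take any instance above, with kernel $T$ and stationary law $d^\pi=\tau d^{\mathcal D}$. Replace $T$ by $(1-\iota)T+\iota d^\pi$, and add $\iota(TQ-\mathbb E_{d^\pi}Q)$ to the mean reward. Leave the state $\star$ unchanged.

For small $\iota>0$ the mean rewards remain in $[0,1]$. The same $\rho$, $Q$ and $\tau$ solve (1) and (2), and $d^\pi$ is now the only stationary law. As $\iota\to0$, the data laws converge in total variation. There are finitely many instances and the testing bounds hold with slack, so they persist for small $\iota$. This proves Theorem 2. ∎

### B.5 Proof of Theorem 3

Let $J=N-1$, so that $\Lambda\ge d/16$, and define $\lambda$ and $u_1$ as in B.2. Use a single block with baseline $0$ and data mass $3/C$. The initial distribution is its uniform law $\mu_0$, and $\star$ also jumps to $\mu_0$.

Consider the plain kernel and the $J$ hidden kernels with $\psi=\sqrt\lambda$. By (9), their values are $\frac12$ and $\frac12+\frac{u_1}4$. The plain kernel has ratio $C/3$ on the block. Substitution into the stationarity equation shows that hidden kernel $j$ has ratio
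$$\frac C3\big(1+\psi\sigma_j(x)\big)\Big(1+\frac{\lambda\sigma_j(x)y}{1+\lambda}\Big)\in\Big[\frac C{18},C\Big].$$

For small enough $c$, the hypothesis gives $1-\gamma\le\kappa\lambda/4\le1/16$. Replace each kernel $T$ by
$$T_\gamma=\frac{T-(1-\gamma)\mu_0}\gamma .$$
This kernel makes the first move with probability $\kappa/\gamma$ and the second with probability $(\kappa\lambda-(1-\gamma))/\gamma$. In the hidden case, the second move has tilt
$$\psi'=\frac{\kappa\lambda\,\psi}{\kappa\lambda-(1-\gamma)}\le\frac43\psi<1 .$$
So $T_\gamma$ is a Markov kernel that is irreducible on the block. The successor construction of Section 2 turns $T_\gamma$ back into $T$. The discounted MDP therefore has the value and ratio computed above, and the same $Q$-function up to an additive constant. Classes of size $N$ realize all $N$ instances.

For data drawn from $T_\gamma$, the $H_j$ remain orthogonal, and
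$$\mathbb E_0H_j^2=\frac{3\kappa}{C\gamma}(\lambda^2+\lambda\psi\psi')\le\frac{9\kappa\lambda^2}C\le\frac\Lambda n .$$
By Lemma 10, on the plain instance an interval with coverage $1-\alpha$ contains both values with probability at least $1-2\alpha-\frac18>\frac12$. Its width is then at least $u_1/4\gtrsim\min\{1,(d/m)^{3/4}\}$. ∎

## C Proof for Fixed Embeddings

We keep $\ell$, $\nu$ and $c_0$ from Appendix A. Since $\|\phi(z)\|\le1$, the acceptance probability in (4) lies between $e^{-2}w(z_t)$ and $w(z_t)$.

**Lemma 11 (Invariance).** *In the run with $w^*=\tau^\pi/C$, every $Z_t$ has density $\varphi$. Consequently, with probability at least $1-2e^{-\ell}$,*
$$\|Z_{k+1}-Z_1\|\le4(p+\ell).$$

*Proof.* Suppose $Z_t\sim\varphi$. For bounded $h$, define $f(z)=\int\varphi(x)h(x+\phi(z))\,dx$. Sample $t$ is independent of $Z_t$, so
$$\mathbb Eh(Z_{t+1})-\mathbb Eh(Z_t)=\frac1e\,\mathbb E\Big[w^*(z)\int\varphi(x-\phi(z))\big\{h(x+\Delta\phi)-h(x)\big\}dx\Big]=\frac1e\,\mathbb E[w^*\Delta f].$$
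The right-hand side is zero by (2). Induction proves the first claim.

Under $\varphi$, a change of scale gives $\mathbb Ee^{\|Z\|/2}=2^p$. Hence $\mathbb P(\|Z\|>2(p+\ell))\le e^{-\ell}$. Apply this to $Z_1$ and $Z_{k+1}$. ∎

**Proof of Theorem 5.** The $[0,1]$-valued affine functions of $\phi$ lie in a sup-norm ball of radius $1/2$ in a space of dimension at most $p+1$. By the volume bound, they contain a sup-norm net $\mathcal Q$ at scale $c_0\nu/4$ with $d_Q\lesssim p\log(2CB)$. We use this net for screening, with $\varepsilon=c_0\nu/2$. If (5) fails, the claimed bound is at least a universal constant and there is nothing to prove. So assume (5), and condition on the event of Lemma 7.

Let $\zeta^\pi=(r-\rho+\Delta Q^\pi)/B$. It differs by at most $\varepsilon$ from the residual $\zeta$ of the nearest net point. Hence $\mathbb E[w(\zeta^\pi)^2]\le137\nu$ for every $w\in\widehat{\mathcal W}$.

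In each run, $A_t$ is conditionally independent of $(r_t,z_t')$ given $z_t$ and the past. Therefore
$$\mathbb E_tA_t\ge\frac1{30C},\qquad \mathbb E_t[A_t\zeta_t^\pi]=0,\qquad \mathbb E_t[A_t(\zeta_t^\pi)^2]\le137\nu .$$
Apply Lemma 6 with $x=d_\tau+\ell$, taking $\lambda=1/2$ for $A_t$ and $\lambda=\sqrt{x/m}$ for $A_t\zeta_t^\pi$. With probability at least $1-4e^{-\ell}$, every run satisfies
$$\sum_tA_t\gtrsim Bm,\qquad \Big|\sum_tA_t\zeta_t^\pi\Big|\lesssim\sqrt{m(d_\tau+\ell)} .$$

Since $w^*\in\widehat{\mathcal W}$, Lemma 11 shows that the selected run has $\|Z_{k+1}-Z_1\|\le4(p+\ell)$ with probability at least $1-2e^{-\ell}$. The span bound gives $|\beta^\top x|\le B\|x\|$ for all $x$. Finally,
$$\sum_tA_t(r_t-\rho)=B\sum_tA_t\zeta_t^\pi-\beta^\top(Z_{k+1}-Z_1).$$
Dividing by $\sum_tA_t$ gives
$$|\tilde\rho-\rho|\lesssim\sqrt{\frac{d_\tau+\ell}m}+\frac{p+\ell}m .$$
This implies the theorem because $\ell\le m$. The failure probability is at most $10e^{-\ell}\le\alpha$. ∎
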